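# Costly Evidence and Repeated Certification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender covertly acquires costly evidence, as in Whitmeyer and Zhang (2022), but may return to the certifier. Certificates report her whole posterior, and the receiver acts once she stops buying them or reaches a cap. Under any fixed cap, information vanishes with the certification fee. Without a cap, the outcome turns on an explicit, prior-free threshold for the cost of evidence: below it, all equilibria approach full revelation as the fee vanishes, and above it, none do. If evidence is cheap enough, a second certificate is available, and the receiver trusts certificates that leave no temptation to retest, the sender buys at most one. Its value is then constant or V-shaped in the state. For strictly log-concave priors and non-prohibitive fees, we identify the least informative limit of equilibria as evidence becomes free.

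***JEL Classifications:*** C72; C73; D82; D83

## 1 Introduction

This paper asks what happens when a sender who has had her evidence certified can go back for more. The setting is that of Whitmeyer and Zhang (2022), henceforth WZ. A sender covertly learns about an asset, at a cost that rises with precision, and may pay a fee to certify her findings. WZ show that she runs at most a pass–fail test and that she learns nothing if certification is free. As evidence becomes cheap, play converges to the Pareto-worst equilibrium of the game with free evidence.

A sender who has passed such a test, however, knows no more than the market does. She is back where she started, with a better prior and the same temptation to test. A mining firm can commission another survey, and a manufacturer another trial. We therefore give the sender up to $T$ rounds of testing and certification. A certificate reports her posterior, including what remains uncertain. The receiver acts when a round passes without a certificate or the rounds run out.

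We ask three questions. First, how much does the receiver learn when the fee is small? Second, what evidence does the sender acquire? Third, which outcome does cheap evidence select?

With unlimited rounds, the answer to the first question depends on a threshold $\bar\kappa$ for the cost of evidence. Below it, every equilibrium approaches *full revelation* as the fee vanishes, which reverses the one-round conclusion. Above it, no sequence of equilibria does. The threshold has a closed form and does not depend on the prior. The reason for the reversal resembles that in Coase (1972). A vague certificate leaves room for another test, so silence after it is bad news. The sender can end this suspicion only by learning enough that she is no longer tempted.

For the second question, we take evidence to be sufficiently cheap, allow at least two rounds, and study equilibria in which the receiver trusts any certificate that removes the temptation. A second certificate is never bought, but its availability shapes the first. Unless a single passing grade already removes the temptation, the sender pairs the best states with the *worst* states that she certifies, and pools an interval in between. Her certificates then take a continuum of values.

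For the third, we assume a strictly log-concave prior and a fee that does not shut down certification. With two or more rounds, every limit of equilibria, trusting or not, is at least as informative as an explicit outcome of this paired form. Trusting equilibria converge to that outcome, which depends on neither the cost function nor the number of rounds.

The model is in Section 2, and Section 3 recalls the one-round benchmark. Section 4 answers the first two questions and Section 5 the third. Section 6 discusses the scope of the results. The appendices contain the equilibrium definition and the proofs.

### 1.1 Related Work

WZ is the closest paper, and our game with $T=1$ is their covert game. The comparison of cheap and free information follows them and Ravid, Roesler and Szentes (2022).

The idea that a sender must produce evidence precise enough to remove her own temptation to keep testing appears in Felgenhauer and Loerke (2017). It underlies the additional-learning-proof beliefs of Lou (2023) and the credible beliefs of Dai, Fudenberg and Pei (2026). With no fee and free evidence, our "settled" beliefs reduce to the latter. Dai, Fudenberg and Pei also observe that a sender can exhaust a known cap with uninformative experiments, an argument we reuse, and they consider a charge per experiment. Matysková and Montes (2023) use a related restriction to beliefs at which a *receiver* does not learn further. Here precision itself is costly and each disclosure carries a fee. The interaction of these two costs produces the threshold, the rate of convergence and the shape of the evidence. Marinovic, Skrzypacz and Varas (2018) study repeated certification of a changing quality that the firm already knows.

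Negative assortative pooling arises in Goldstein and Leitner (2018) and Garcia and Tsur (2021), where participation constraints tie prices to the state. Kolotilin, Corrao and Wolitzky (2025) develop its general theory. We borrow the form of their dual problem to show that one such signal is least informative, in the convex order, among all those that deter retesting.

## 2 The Model

A sender (she, $S$) faces a receiver (he, $R$). The state $\theta\in[0,1]$ has distribution $F$, with mean $\mu$ and a continuous, strictly positive density $f$. We write $x_\nu$ for the mean of a belief $\nu$, and set $m(u,v)=\mathbb E[\theta\mid u\le\theta\le v]$.

There are at most $T\in\{1,2,\dots\}\cup\{\infty\}$ rounds. Each proceeds as follows.

1. $S$ covertly chooses any signal and privately observes her updated posterior.
2. She either pays $\gamma>0$ to certify that posterior or stays silent.
3. If she is silent, or if this is round $T$, then $R$ takes an action $a\in[0,1]$ and the game ends. Otherwise the next round begins.

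$R$'s payoff is $-(a-\theta)^2$, and we call $L=\mathbb E(a-\theta)^2$ his *loss*. If $S$ buys $N$ certificates and her final posterior has mean $x$, her payoff is
$$a-\gamma N-\kappa c(x).$$
Here $\kappa>0$, and $c$ is twice continuously differentiable on $[0,1]$, with $c''>0$ and $c(\mu)=0$. She thus pays WZ's cost on her total evidence, however she divides it among rounds. Never stopping yields $-\infty$.

The solution concept is perfect Bayesian equilibrium, defined in Appendix A.

## 3 Single Certificate Benchmark

When $T=1$, only the mean of a certificate matters, and WZ's results apply. Suppose, as they do, that $F$ is strictly log-concave. Then $t-m(0,t)$ is strictly increasing (Bagnoli and Bergstrom, 2005). For $\gamma<1-\mu$, there is therefore a unique $t^*\in(0,1)$ with
$$t^*-m(0,t^*)=\gamma. \tag{$\star$}$$

With free evidence, $S$ is silent below $t^*$ and may acquire and certify any information above it (WZ, Proposition 3.2). The *Pareto-worst* of these equilibria pools all states above $t^*$.

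With costly evidence, she acquires at most two posterior means (Proposition 4.3), and she acquires no information if $\gamma=0$ (Proposition 4.7). As $\kappa\downarrow0$, equilibria converge to the Pareto-worst outcome (Theorem 5.2).

We do not use log-concavity again until Section 5.

## 4 Main Analysis

### 4.1 Settled Evidence

Define
$$D(\theta,x)=c(\theta)-c(x)-c'(x)(\theta-x),\qquad \varphi(\theta,x)=\theta-x-\gamma-\kappa D(\theta,x).$$
Suppose that $S$ holds a belief with mean $x$ and that silence earns her $x$. Then $\varphi(\theta,x)$ is her marginal gain from a test that occasionally identifies state $\theta$, which she then certifies. A belief $\nu$ is **settled** if $\varphi(\theta,x_\nu)\le0$ for all $\theta\in\operatorname{supp}\nu$. Degenerate beliefs are settled.

**Lemma 4.1.** *In any equilibrium, at any history at which $S$ is silent with positive probability, $R$'s belief after silence is settled. Almost every posterior at which $S$ is silent is settled and has the same mean as that belief.*

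In particular, $a$ is almost surely the mean of $S$'s final posterior, and her equilibrium payoff is
$$\mu-\gamma\,\mathbb EN-\kappa\,\mathbb Ec(a). \tag{1}$$
With one round, the lemma restricts only bad news. With unlimited rounds, play always ends in silence, so the lemma restricts all news.

We need three constants:
$$K=\kappa\max c'',\qquad \bar\kappa=\inf_{0\le x<\theta\le1}\frac{\theta-x}{D(\theta,x)},\qquad d=\max\{\theta-x:\ \theta,x\in[0,1],\ \varphi(\theta,x)\le0\}.$$
No state in the support of a settled belief exceeds its mean by more than $d$. Because $\kappa D(\theta,x)\le K(\theta-x)^2/2$, the threshold $\bar\kappa$ is positive, and $K<1$ implies $\kappa<\bar\kappa$. For $c(x)=(x-\mu)^2$, we have $K=2\kappa$ and $\bar\kappa=1$. The definitions give
$$d\le\gamma+\frac K2d^2,\qquad\text{and}\qquad d\le\frac{\gamma}{1-\kappa/\bar\kappa}\quad\text{if }\kappa<\bar\kappa. \tag{2}$$

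An equilibrium is **trusting** if, whenever $S$ falls silent after a settled certificate, $R$'s action is the mean of that certificate.

**Proposition 4.2.** *Suppose that $Kd<1$ and that either $T=\infty$ or $K\le8\gamma$. Then a trusting equilibrium exists.*

The condition $Kd<1$ holds for every fee if $K<1$. By (2), it holds for all small fees if $\kappa<\bar\kappa$.

### 4.2 Some Properties of All Equilibria

Our first main result requires no equilibrium selection.

**Theorem 4.3.** *Let $T=\infty$.*

*(i) If $\kappa<\bar\kappa$, equilibria exist for all small $\gamma$. For every $\gamma>0$, every equilibrium satisfies $\theta\le a+d$ almost surely, and*
$$L\le\mu d\le\frac{\mu\gamma}{1-\kappa/\bar\kappa}.$$

*(ii) If $\kappa>\bar\kappa$, there is an $\varepsilon>0$ such that $L\ge\varepsilon$ in every equilibrium with $\gamma<\varepsilon$.*

Below the threshold, isolating a better state always gains more than it costs, apart from the fee. Only the fee can then stop further testing. Above the threshold, some pair of states is so expensive to separate that $S$ would rather leave them pooled, even if $R$ assumes the worse one.

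In case (i), $S$ bears nearly the whole cost of full information when the fee is small, although her expected reward remains $\mu$. She would prefer a cap, which she could exhaust with uninformative certificates. The next result shows that a cap protects her only if exhausting it is cheap. For finite $T\ge2$, let
$$\eta=\frac{K}{8\gamma(T-1)},$$
and let $\eta=0$ for $T=\infty$.

**Proposition 4.4.** *Let $T<\infty$. Every equilibrium satisfies*
$$\operatorname{Var}(a)\le\frac{2T\gamma}{\kappa\min c''}.$$
*If $T\ge2$ and $\eta<1$, every equilibrium also satisfies $L\le\mu d/(1-\eta)$.*

Thus, fixing $\kappa<\bar\kappa$ and letting $\gamma\downarrow0$, any sequence of equilibria becomes uninformative if $T\gamma\to0$ and fully revealing if $T\gamma\to\infty$.

### 4.3 Trusting Equilibria

Assume in this subsection that $K<1$. On $\{x\le\theta\}$, we then have
$$\varphi_\theta=1-\kappa\big(c'(\theta)-c'(x)\big)>0,\qquad \varphi_x=-1+\kappa c''(x)(\theta-x)<0.$$
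Define the *floor* $\ell(\theta)=\min\{x\ge0:\varphi(\theta,x)\le0\}$. It is continuous and nondecreasing. Where positive, it is strictly increasing and at most $\theta-\gamma$. A belief is settled if and only if its mean is at least the floor of every state in its support. The floor for free evidence is $\ell_0(\theta)=\max\{\theta-\gamma,0\}$, and $\ell\le\ell_0$.

Fix $t<1$ and draw $\theta$ from $F$ conditioned on $[t,1]$. Call a random variable $x$ **admissible** if $\mathbb E[\theta\mid x]=x$ and $x\ge\ell(\theta)$ almost surely. Admissible variables are the posterior means of signals whose posteriors are all settled. We now construct the cheapest one, which we denote by $\chi_t(\theta)$.

If $m(t,1)\ge\ell(1)$, pool everything: set $z_0=t$, $y_0=1$ and $\chi_t\equiv x_0=m(t,1)$.

Otherwise, pair each high state $y$ with a low state $z(y)$ so that the pair has mean $\ell(y)$. This requires
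$$z'(y)=-\frac{f(y)\,\big(y-\ell(y)\big)}{f(z(y))\,\big(\ell(y)-z(y)\big)},\qquad z(1)=t. \tag{3}$$
Solve (3) downward from $y=1$, and stop at the first $y_0$ with $m(z(y_0),y_0)=\ell(y_0)$. Set $z_0=z(y_0)$, $x_0=\ell(y_0)$, and
$$\chi_t(\theta)=\begin{cases}\ell\big(z^{-1}(\theta)\big),& t\le\theta<z_0,\\ x_0,& z_0\le\theta\le y_0,\\ \ell(\theta),& y_0<\theta\le1.\end{cases}$$
This function strictly decreases, is flat, and then strictly increases.

**Lemma 4.5.** *Let $K<1$ and $t<1$. The construction is well defined, and $\chi_t(\theta)$ is admissible. Every admissible $x$ is a mean-preserving spread of $\chi_t(\theta)$, and $\mathbb Ec(x)=\mathbb Ec(\chi_t(\theta))$ only if $x=\chi_t(\theta)$ almost surely. The same holds with $\ell_0$ in place of $\ell$.*

**Theorem 4.6.** *Let $K<1$, $T\ge2$ and $\eta<1$. Every trusting equilibrium has a cutoff $t\in[0,1]$ such that, almost surely, $S$ buys no certificate if $\theta<t$ and exactly one if $\theta>t$. In the latter case, $a=\chi_t(\theta)$.*

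Anything that $S$ would reveal over several rounds she can reveal at once, saving fees. Her remaining problem is to settle matters as cheaply as possible. Each high state needs a certificate worth at least its floor, and she holds that certificate down to the floor by mixing in low states. As a result, when $\chi_t$ is not constant, an asset that barely clears the cutoff receives nearly the highest valuation.

These equilibria also show that the bound $\mu d$ in Theorem 4.3 is asymptotically exact.

**Proposition 4.7.** *Let $T=\infty$ and fix $\kappa$ with $K<1$. Along any sequence of trusting equilibria with $\gamma\downarrow0$, we have $L/\gamma\to\mu$.*

## 5 Selecting a More Informative Equilibrium

We now fix the fee and let evidence become cheap. Let $t^*$ solve $(\star)$, and let $\chi^*$ be the function of Lemma 4.5 for the cutoff $t^*$ and the floor $\ell_0$. Define
$$a^*(\theta)=\begin{cases}m(0,t^*),&\theta<t^*,\\ \chi^*(\theta),&\theta\ge t^*.\end{cases}$$
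This outcome depends only on $F$ and $\gamma$.

**Theorem 5.1.** *Let $F$ be strictly log-concave, $\gamma<1-\mu$ and $T\ge2$. Consider a sequence of equilibria with $\kappa\downarrow0$.*

*(i) Under every weak limit point of the laws of $(\theta,a)$, we have $a=m(0,t^*)$ when $\theta<t^*$, and $a$ is a mean-preserving spread of $a^*(\theta)$.*

*(ii) If the equilibria are trusting, the law of $(\theta,a)$ converges to that of $(\theta,a^*(\theta))$. Trusting equilibria exist for all small $\kappa$.*

The outcome $a^*$ is the Pareto-worst one of Section 3 if and only if $m(t^*,1)\ge1-\gamma$. Otherwise, as is the case for all small fees, a single extra round makes $R$ strictly better off in every limit.

### 5.1 Uniform Prior Example

Let $F$ be uniform and $\gamma<1/4$. Then $t^*=2\gamma$, $z_0=2\gamma+\gamma\ln\frac{1-2\gamma}{2\gamma}$, and
$$a^*(\theta)=\begin{cases}\gamma,&\theta<2\gamma,\\ \theta-\gamma+(1-2\gamma)e^{2-\theta/\gamma},&2\gamma\le\theta<z_0,\\ z_0+\gamma,&z_0\le\theta\le z_0+2\gamma,\\ \theta-\gamma,&\theta>z_0+2\gamma.\end{cases}$$
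The receiver's loss is $\frac43\gamma^3+\frac12\gamma(1-2\gamma)(1-4\gamma)$. With one round, the limiting loss is $\frac1{12}\left[(2\gamma)^3+(1-2\gamma)^3\right]$.

At $\gamma=0.01$, the one-round limit resolves about 6% of the prior variance. With two rounds, every limit resolves more than 94%.

## 6 Discussion

Allowing the sender to return to the certifier changes three conclusions of the one-round model.

1. With unlimited rounds and $\kappa<\bar\kappa$, a vanishing fee yields full information rather than none.
2. In trusting equilibria with cheap evidence, certificates can take a continuum of values and be non-monotone in the state.
3. Under the assumptions of Theorem 5.1, cheap evidence can select the Pareto-worst outcome only if $m(t^*,1)\ge1-\gamma$.

Two modeling assumptions matter. First, a certificate must show what remains uncertain. Our arguments fail if it reports only a mean, since $S$ could then never prove that she has nothing left to learn. Second, silence ends the game, so $S$ cannot skip to the last round for free.

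Some questions remain open. We have not proved existence outside the conditions of Proposition 4.2, so Theorem 4.3(ii) and Proposition 4.4 restrict whatever equilibria exist there. Nor have we treated $\kappa=\bar\kappa$, or shown that the cutoff in Theorem 4.6 is unique when $\kappa>0$.

## A Equilibrium Definition

Let $\Delta$ be the set of beliefs on $[0,1]$, with the weak topology. A *history* $h$ is a list of fewer than $T$ certificates. Its belief $\nu_h$ is the last certificate, or $F$ if there is none.

A *plan* at $\nu$ is a distribution over $\Delta\times\{\text{certify},\text{silent}\}$ whose posteriors average to $\nu$. A strategy for $S$ assigns to each $h$ a plan at $\nu_h$. A strategy for $R$ assigns to each $h$ an action $\alpha(h)$, taken if $S$ is silent there. Both maps are Borel. After a $T$-th certificate, $R$'s action is its mean.

A pair of strategies is an **equilibrium** if, at every history $h$:

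1. $S$'s continuation strategy maximizes her expected payoff;
2. $\alpha(h)$ lies in the convex hull of $\operatorname{supp}\nu_h$;
3. if the plan at $h$ is silent with positive probability, $\alpha(h)$ is the expected state conditional on silence.

Since $S$ can always stop, $\mathbb EN<\infty$ in equilibrium. Her posteriors form a bounded martingale, so her final posteriors average to the current one. By condition 2, certifying the degenerate belief at $\theta$ and then stopping induces the action $\theta$.

## B Omitted Proofs

We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$. We repeatedly use the fact that, for any belief $\nu$,
$$\kappa\left(\int c\,d\nu-c(x_\nu)\right)=\kappa\int D(\theta,x_\nu)\,d\nu\le\frac K2\operatorname{Var}(\nu)\le\frac K8. \tag{4}$$

### B.1 Lemma 4.1 Proof

Let $\sigma$ be the average silent posterior at $h$. Its mean is $\alpha=\alpha(h)$. Merging the silent posteriors into $\sigma$ leaves $R$'s action unchanged. By Jensen's inequality, it strictly lowers cost unless almost all of them have mean $\alpha$. Hence they do, and the merged plan is also optimal.

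Suppose that the relatively open set $A=\{\theta:\varphi(\theta,\alpha)>0\}$ has $\sigma(A)>0$. Let $S$ remove the mass $\epsilon\sigma|_A$ from $\sigma$, learn those states exactly, certify them, and stop. She stays silent on the remainder, whose mean is
$$\alpha_\epsilon=\alpha-\frac{\epsilon\int_A(\theta-\alpha)\,d\sigma}{1-\epsilon\sigma(A)}.$$
Conditional on the event in which she was formerly silent, her payoff is
$$\epsilon\int_A\big(\theta-\gamma-\kappa c(\theta)\big)\,d\sigma+\big(1-\epsilon\sigma(A)\big)\big(\alpha-\kappa c(\alpha_\epsilon)\big).$$
Its derivative at $\epsilon=0$ is $\int_A\varphi(\theta,\alpha)\,d\sigma>0$, a contradiction. So $\sigma$, and almost every silent posterior, is supported outside $A$. ∎

### B.2 Proposition 4.2 Proof

**Step 1: Auxiliary one-round games.** Let $\Sigma$ be the set of settled beliefs. It is closed, being the zero set of the continuous map $\nu\mapsto\int\varphi(\theta,x_\nu)_+\,d\nu$. For $\mathcal R\in\{\Sigma,\Delta\}$, an $\mathcal R$-plan is a plan that certifies only beliefs in $\mathcal R$. Writing $x'$ for the realized posterior mean, let
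$$u(\tau,\alpha)=\int\big[\mathbf 1_{\rm silent}\,\alpha+\mathbf 1_{\rm certify}\,(x'-\gamma)-\kappa c(x')\big]\,d\tau.$$
Call $(\alpha,\tau)$ an *$\mathcal R$-solution at $\nu$* if $\alpha$ is in the convex hull of $\operatorname{supp}\nu$, the plan $\tau$ maximizes $u(\cdot,\alpha)$ over $\mathcal R$-plans at $\nu$, and $\int\mathbf 1_{\rm silent}(x'-\alpha)\,d\tau=0$.

The $\mathcal R$-plans at $\nu$ form a nonempty, compact, convex set, and $u$ is continuous and affine in $\tau$. The values of $\int\mathbf 1_{\rm silent}(x'-\alpha)\,d\tau$ over maximizers therefore form a nonempty compact interval, with a closed graph in $\alpha$. These values are nonnegative at $\alpha=\min\operatorname{supp}\nu$ and nonpositive at $\alpha=\max\operatorname{supp}\nu$. By connectedness, the interval contains zero for some $\alpha$. So a solution exists.

**Step 2: Settled beliefs.** Fix $x$. The function $\varphi(\cdot,x)$ is negative on $[0,x]$ and positive above $x+d$. In between, its slope is at least $1-Kd>0$. Hence, if $\nu$ is settled with mean $x$, then $\varphi(x',x)\le0$ for every $x'\le\max\operatorname{supp}\nu$. For any plan $\tau$ at $\nu$,
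$$u(\tau,x)-\big(x-\kappa c(x)\big)=\int\big[\mathbf 1_{\rm certify}(x'-x-\gamma)-\kappa D(x',x)\big]\,d\tau\le\int\mathbf 1_{\rm certify}\,\varphi(x',x)\,d\tau\le0.$$
So silence without learning, together with $\alpha=x$, is a solution. We select it at every settled belief.

Elsewhere we select any solution in a Borel manner. The maximized value of $u$ is upper semicontinuous in $(\nu,\alpha)$, and the endpoints of $\operatorname{supp}\nu$ are semicontinuous in $\nu$. The solution graph is therefore Borel, and its sections are nonempty and compact. Any such subset of a product of Polish spaces has a Borel selector (Kechris, 1995, Theorem 18.18).

**Step 3: Splitting into settled beliefs.** The selected solution has value
$$W_{\mathcal R}(\nu)=\int\big[x'-\gamma\mathbf 1_{\rm certify}-\kappa c(x')\big]\,d\tau.$$
Its silent posteriors are settled, because the deviations in B.1 are $\mathcal R$-plans. We claim that $\nu$ can be split into settled beliefs so that
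$$\mathbb E[x'-\kappa c(x')]\ge W_{\mathcal R}(\nu), \tag{5}$$
provided that $K\le8\gamma$ when $\mathcal R=\Delta$. For $\mathcal R=\Sigma$, use the posteriors of $\tau$. For $\mathcal R=\Delta$, keep its silent posteriors and split each certified one into degenerate beliefs. By (4), this costs at most $K/8\le\gamma$ per certified posterior.

**Step 4: Verification.** Let the players follow the $\Delta$-solution in round $T$, if $T$ is finite, and the $\Sigma$-solution in all other rounds. This profile is trusting and satisfies conditions 2 and 3. Play in round $T$ is optimal by construction. In an earlier round with belief $\nu$, conforming yields $W_\Sigma(\nu)$, by Step 2.

Suppose that $S$ uses another plan in that round and conforms afterward. Certifying $\nu'$ then yields $W_{\mathcal R}(\nu')-\gamma$, where $\mathcal R$ is the next round's set. Replace each certified $\nu'$ by its split in (5), and certify every part. The result is a $\Sigma$-plan whose value under $u$ is at least that of the deviation. So the deviation yields at most $W_\Sigma(\nu)$.

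By induction, no deviation confined to finitely many rounds is profitable. If $T=\infty$, any deviation with a finite payoff has $\mathbb EN<\infty$. Reverting to the prescribed strategy after $n$ certificates changes its payoff by at most a constant times $\Pr(N\ge n)$, plus $\gamma\mathbb E(N-n)_+$. Both terms vanish as $n\to\infty$, so that deviation is unprofitable too. ∎

### B.3 Theorem 4.3 Proof

(i) Existence follows from Proposition 4.2 and (2). By Lemma 4.1, the final posterior is almost surely settled with mean $a$. Thus $0\le\theta\le a+d$, which gives $\theta^2\le(a+d)\theta$. The variance of the final posterior is therefore at most $ad$. Taking expectations gives $L\le\mu d$, and (2) gives the second bound.

(ii) Choose $x<y$ with $\kappa D(y,x)>y-x$, and let $x_p=(1-p)x+py$. The expression
$$x-x_p+\kappa\big[(1-p)c(x)+pc(y)-c(x_p)\big]$$
is zero at $p=0$, where its derivative is $\kappa D(y,x)-(y-x)>0$. Fix $p\in(0,1)$ at which it is positive. Let $\nu=(1-p)F(\cdot\mid A)+pF(\cdot\mid B)$, where $A\ni x$ and $B\ni y$ are nondegenerate intervals. If they are short enough, then
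$$b:=\min\operatorname{supp}\nu-x_\nu+\kappa\left(\int c\,d\nu-c(x_\nu)\right)>0.$$
Choose $q>0$ with $q\nu\le F$ as measures. Neither $b$ nor $q$ depends on $\gamma$.

$S$ can acquire $\nu$ with probability $q$, learn the state otherwise, certify once, and stop. By condition 2, this earns at least $\mu-\gamma-\kappa\int c\,dF+qb$. By (1) and (4), her equilibrium payoff is at most $\mu-\kappa\int c\,dF+KL/2$. Hence $L\ge2(qb-\gamma)/K$, and we may take $\varepsilon=\min\{qb/2,\,qb/K\}$. ∎

### B.4 Proposition 4.4 Proof

Certifying the prior $T$ times earns $\mu-T\gamma$. By (1), $\kappa\mathbb Ec(a)\le T\gamma$. Since $\mathbb Ec(a)=\mathbb ED(a,\mu)\ge\frac12(\min c'')\operatorname{Var}(a)$, the first claim follows.

For the second, consider this deviation. Whenever $S$ would certify in round 1, she learns the state, certifies it, and stops. It is unprofitable, so (4) gives
$$\gamma(T-1)\Pr(N=T)\le\gamma\,\mathbb E(N-1)_+\le\kappa\,\mathbb E[D(\theta,a);N\ge1]\le KL/2.$$
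On $\{N<T\}$, the final posterior is settled and has variance at most $ad$, as in B.3. On $\{N=T\}$, its variance is at most $1/4$. Thus $L\le\mu d+\Pr(N=T)/4\le\mu d+\eta L$. ∎

### B.5 Lemma 4.5 Proof

We use only the properties of the floor listed in Section 4.3, which $\ell_0$ shares. With $\rho=\min f/(2\max f)$, we have
$$m(u,v)-u\ge\rho(v-u)\qquad\text{and}\qquad v-m(u,v)\ge\rho(v-u). \tag{6}$$

**Step 1: Admissibility.** The pooling case is immediate, so suppose that $m(t,1)<\ell(1)$. On the region where $z<y$ and $m(z,y)<\ell(y)$, we have $y-z>y-\ell(y)\ge\gamma$. By (6), $\ell(y)-z\ge\rho\gamma$ there. The right side of (3) is therefore continuous, bounded and strictly negative on this region.

By Peano's theorem, a solution exists and continues downward until it leaves the region. It must leave, because $y-z(y)$ falls at least at unit speed. At the exit, $y_0-z_0\ge\gamma$ and $m(z_0,y_0)=\ell(y_0)$. We may take any such solution, since Step 3 shows that all of them give the same $\chi_t$.

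The central interval has mean $x_0$. The pair $\{z(y),y\}$ has weights proportional to $f(z(y))|z'(y)|$ and $f(y)$, so (3) says that its mean is $\ell(y)$. Finally, $\chi_t(\theta)\ge x_0\ge\ell(\theta)$ for $\theta\le y_0$, and $\chi_t=\ell$ above $y_0$. Hence $\chi_t(\theta)$ is admissible.

**Step 2: A multiplier.** Let $\psi$ be convex and continuously differentiable, and let $x_1=\chi_t(1)$. If $x_1>x_0$, define $\zeta=z\circ\ell^{-1}$ on $[x_0,x_1]$. This function is continuous, decreases strictly from $z_0$ to $t$, and satisfies $\zeta(x)<x$. Let $g$ solve the linear equation
$$g'(x)=\frac{\psi'(x)-g(x)}{x-\zeta(x)},\qquad g(x_0)=\psi'(x_0),$$
on $[x_0,x_1]$, and extend it continuously by constants on either side. In the pooling case, set $g\equiv\psi'(x_0)$.

By variation of constants, $g(x)$ is a weighted average of $\psi'$ over $[x_0,x]$ for $x\in[x_0,x_1]$. Thus $g\le\psi'$ and $g'\ge0$ on that interval. If $\psi$ is strictly convex, both inequalities are strict for $x>x_0$.

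**Step 3: Pointwise minimization.** Let $\Lambda(\theta,x)=\psi(x)+g(x)(\theta-x)$. Then
$$\frac{\partial\Lambda}{\partial x}=\begin{cases}\psi'(x)-\psi'(x_0)\le0,&x<x_0,\\ g'(x)\big(\theta-\zeta(x)\big),&x_0<x<x_1,\\ \psi'(x)-g(x_1)\ge0,&x>x_1.\end{cases}$$
For $\theta\in[t,z_0)$, the function $\Lambda(\theta,\cdot)$ is minimized where $\zeta(x)=\theta$. For $\theta\ge z_0$, it falls until $x_0$ and rises afterward, so its minimum over $x\ge\ell(\theta)$ is at $\max\{x_0,\ell(\theta)\}$. In both cases the constrained minimizer is $\chi_t(\theta)$.

Any admissible $x$ has $\mathbb E[g(x)(\theta-x)]=0$. Therefore
$$\mathbb E\psi(x)=\mathbb E\Lambda(\theta,x)\ge\mathbb E\Lambda(\theta,\chi_t(\theta))=\mathbb E\psi(\chi_t(\theta)).$$
Smooth convex functions determine the convex order, so $x$ is a mean-preserving spread of $\chi_t(\theta)$. For $\psi=c$, the pointwise minimizer is unique, so equality requires $x=\chi_t(\theta)$ almost surely. ∎

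### B.6 Theorem 4.6 Proof

**Step 1: At most one certificate.** Let $S$ privately simulate her whole equilibrium strategy in round 1. If the simulation has $N=0$, she stays silent. If it has $1\le N<T$, she certifies the final posterior, which is settled, and stops. If it has $N=T$, she learns the state, certifies it, and stops.

Because the equilibrium is trusting, her expected reward is unchanged. By (4), her gain is at least
$$\gamma\,\mathbb E(N-1)_+-\frac K8\Pr(N=T)\ge\gamma(1-\eta)\,\mathbb E(N-1)_+.$$
Hence $N\le1$ almost surely. Almost every first certificate is thus followed by certain silence, and so is settled by Lemma 4.1. The first-round plan therefore maximizes $u(\cdot,\alpha)$ over $\Sigma$-plans, in the notation of B.2, where $\alpha$ is the action after first-round silence.

**Step 2: A cutoff.** If first-round silence has probability zero or one, take $t=0$ or $t=1$, respectively. Otherwise merge the silent posteriors into $\sigma$, which is settled with mean $\alpha$, and let $t=\max\operatorname{supp}\sigma$. Almost every certified mean is at least $\alpha+\gamma$, since silence would otherwise be better.

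Suppose that states below $t$ are certified with positive probability. Then so are states below some $t'<t$. Let $\sigma^+$ be $\sigma$ conditioned on $(t',1]$. Replace every certified posterior $\nu$ by
$$\nu-\epsilon\,\nu|_{[0,t')}+\epsilon\,\nu\big([0,t')\big)\,\sigma^+,$$
and make the offsetting change to the silent posterior. This is feasible for small $\epsilon>0$ and preserves the probability of certification.

Each certified mean weakly rises, and every state in $\operatorname{supp}\sigma$ has floor at most $\alpha$. The new certificates are therefore settled. Let $\delta>0$ be the probability-weighted rise in certified means, which equals the probability-weighted fall in the silent mean. $S$'s reward rises by $\delta$. Her cost rises by at most $\kappa\big(c'(1)-c'(0)\big)\delta\le K\delta<\delta$. This is a contradiction, so she is silent below $t$ and certifies above it.

**Step 3: The certified evidence.** Let $t<1$. Conditional on $\theta>t$, the action $a$ is admissible. $S$ could instead acquire and certify the posteriors generated by $\chi_t$, which would change only her cost of evidence. By Lemma 4.5, $a=\chi_t(\theta)$ almost surely. ∎

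### B.7 Proposition 4.7 Proof

Theorem 4.3 and (2) give $\limsup L/\gamma\le\mu$.

For the lower bound, we first show that $y_0\to0$. The silent interval and the central interval are settled, so (6) gives $t\le d/\rho$ and $y_0-z_0\le d/\rho$. States in $[t,z_0]$ receive actions above $z_0$, so
$$\frac{\min f}{2}(z_0-t)^2\le\mathbb E(a-\theta)_+=\mathbb E(\theta-a)_+\le d.$$
Since $d\to0$, we obtain $t,z_0,y_0\to0$.

Changing variables by (3), the paired states contribute
$$\int_{y_0}^1\Big[\big(y-\ell(y)\big)^2+\big(y-\ell(y)\big)\big(\ell(y)-z(y)\big)\Big]dF(y)=\int_{y_0}^1\big(y-\ell(y)\big)\big(y-z(y)\big)\,dF(y) \tag{7}$$
to the loss. Hence $L/\gamma\ge\int_{y_0}^1(y-z_0)\,dF(y)\to\mu$. ∎

### B.8 Theorem 5.1 Proof

(i) Let $\alpha$ be the action after first-round silence. $S$ could learn the state and certify it once if and only if $\theta>\alpha+\gamma$. This earns $\mathbb E\max\{\alpha,\theta-\gamma\}-\kappa\int c\,dF$. Since $\mathbb Ec(a)\ge0$, her equilibrium payoff is at most $\mathbb E[\alpha;N=0]+\mathbb E[\theta-\gamma N;N\ge1]$. Comparing the two gives
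$$\mathbb E\big[(\theta-\alpha-\gamma)_+;N=0\big]+\mathbb E\big[(\alpha+\gamma-\theta)_+;N\ge1\big]+\gamma\,\mathbb E(N-1)_+\le\kappa\int c\,dF.$$

Pass to a subsequence along which the law of $(\theta,a)$ converges and $\alpha\to\alpha_\infty$. The inequality implies that $\Pr(N\ge2)\to0$. Since $F$ is atomless, it also implies that the events $\{N=0\}$ and $\{\theta<\alpha_\infty+\gamma\}$ differ with vanishing probability.

Bayes' rule gives $\mathbb E[\theta-\alpha;N=0]=0$, and hence $\alpha_\infty=\mathbb E[\theta\mid\theta<\alpha_\infty+\gamma]$. If $\alpha_\infty+\gamma\ge1$, then $\alpha_\infty=\mu$, contrary to $\gamma<1-\mu$. So $\alpha_\infty+\gamma$ solves $(\star)$ and equals $t^*$. In the limit, therefore, $a=m(0,t^*)$ on $\{\theta<t^*\}$.

For any continuous $\omega$, we have $\mathbb E[(\theta-a)\omega(a);N\ge1]=0$. In the limit this becomes $\mathbb E[(\theta-a)\omega(a);\theta>t^*]=0$. Moreover, $\Pr(\theta>a+d)\le\Pr(N\ge2)\to0$ by Lemma 4.1, and $d\le\gamma+K/2\to\gamma$. So $a\ge\ell_0(\theta)$ in the limit. Conditional on $\theta>t^*$, the limiting action is thus admissible for $\ell_0$, and Lemma 4.5 gives the claim.

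(ii) For small $\kappa$, we have $K<\min\{1,8\gamma\}$. Proposition 4.2 then gives existence, and Theorem 4.6 applies. By the proof of (i), the cutoffs $t$ converge to $t^*$. We construct a variable $\tilde x$ that is admissible on $[t,1]$ for $\ell_0$, and hence for $\ell$.

If $t\le t^*$, let $\tilde x=\theta$ on $[t,t^*)$ and $\tilde x=\chi^*(\theta)$ on $[t^*,1]$.

If $t>t^*$, let $\tilde x=\mathbb E[\theta\mid\chi^*(\theta),\,\theta>t]$. Eventually $t<\min\chi^*$, so the deleted states lie below the means of their pools. It follows that $\tilde x\ge\chi^*(\theta)\ge\ell_0(\theta)$, and
$$\mathbb E\big[\tilde x-\chi^*(\theta);\theta>t\big]=\int_{t^*}^t\big(\chi^*(\theta)-\theta\big)\,dF\to0.$$

In both cases, $\mathbb E[c(\tilde x);\theta>t]\to\mathbb E[c(\chi^*(\theta));\theta>t^*]$. By Theorem 4.6 and Lemma 4.5, $\mathbb E[c(a);\theta>t]\le\mathbb E[c(\tilde x);\theta>t]$. Every limit point is therefore admissible above $t^*$ and no more costly than $\chi^*$. By the uniqueness in Lemma 4.5, it coincides with $\chi^*$ there. The set of laws is compact, so the whole sequence converges. ∎

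### B.9 §5.1 Example Derivation

Equation $(\star)$ gives $t^*=2\gamma$, and $m(t^*,1)<1-\gamma$ because $\gamma<1/4$. Let $v=y-z(y)$. Equation (3) becomes $dz/dy=-\gamma/(v-\gamma)$, so $dv/dy=v/(v-\gamma)$ and $dz/dv=-\gamma/v$. Starting from $v=1-2\gamma$ at $z=2\gamma$, we obtain $v=(1-2\gamma)e^{2-z/\gamma}$. Pairing stops at $v=2\gamma$, which gives $z_0$ and the formula for $a^*$.

The silent and central intervals each contribute $(2\gamma)^3/12$ to the loss. By (7), the pairs contribute
$$\int_{y_0}^1\gamma v\,dy=\gamma\int_{2\gamma}^{1-2\gamma}(v-\gamma)\,dv=\tfrac12\gamma(1-2\gamma)(1-4\gamma).\qquad∎$$
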